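# A randomized near-linear time parallel algorithm for maximum weight bipartite matching on n processing elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized parallel algorithm that finds, with high probability, a maximum weight matching in a bipartite graph with $n$ nodes per side and arbitrary real weights. On a PRAM with unit-cost real arithmetic and $P\le n$ processing elements, it takes $\frac{n^2}{P}\log^{O(1)}n$ time, independently of the weights. Thus $n$ processing elements give near-linear time, with total work that is optimal for dense graphs up to logarithmic factors. The linear time bound of Fayyazi, Kaeli and Meleis calls for $n^5$ or more processing elements, and later shortest path methods call for about $n^3$ at near-linear time. Our gain is in the number of processing elements: the time bound exceeds $O(n)$ by a polylogarithmic factor.

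*Key words:* Parallel algorithms, Bipartite matching, Strongly polynomial algorithms, Potential reduction

## 1 Introduction

A *matching* in a graph is a set of edges with no common end point, and it is *perfect* if it covers every node. In the *maximum weight bipartite matching (MWBM)* problem, the graph is bipartite, each edge has a real weight, and we seek a matching of largest total weight. The *work* of a parallel algorithm is its total number of operations, and its *depth* is its running time with unlimited processing elements. As in [1], we call an algorithm *strongly polynomial* if these quantities are bounded by polynomials in the size of the graph alone. The notation $\tilde O$ hides factors polylogarithmic in $n$, and never a dependence on the weights.

Small integer weights admit very fast algorithms. Goldberg, Plotkin and Vaidya [2] obtained sublinear time. Polynomially bounded weights can be handled in randomized polylogarithmic time [3], and bipartite matching was recently placed in NC [4]. For $m$ edges and weights bounded by $C$, van den Brand et al. [5] obtain depth $\tilde O(\sqrt n\log C)$ and work $\tilde O((m+n^{1.5}\log C)\log C)$. None of these bounds covers arbitrary weights.

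Strongly polynomial parallel algorithms are much more costly. Driscoll et al. [6] reach $O(n^2\log n)$ time. Fayyazi, Kaeli and Meleis [1] state a bound of $O(n/\omega)$ time on $O(n^{\max(2\omega,4+\omega)})$ processing elements for $\omega\ge1$. Later progress comes from speeding up the $n$ shortest path computations of the Hungarian method [7,8]. With the algorithm of Hair et al. [8], this gives depth $\tilde O(n^2/t)$ and work $(n^2t^2+n^3)n^{o(1)}$ for $1\le t\le n$. Near-linear time therefore costs about $n^4$ work. The subcubic min-plus product of [9], if parallelized, would lower this exponent only slightly. For maximum flow, Karczmarz and Pilarski [10] recently combined $\tilde O(m)$ depth with $\tilde O(mn)$ work.

In this paper we solve the MWBM problem with depth $\tilde O(n)$ and work $\tilde O(n^2)$. The algorithm is Monte Carlo, and arithmetic operations and comparisons on real numbers cost one unit each. At the price of randomization and a polylogarithmic factor in time, the number of processing elements falls from $n^5$ in [1], or about $n^3$ with [8], to $n$. This is best possible for near-linear time up to logarithmic factors, because $\Omega(n^2)$ weights must be read. We do not obtain sublinear time.

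The algorithm reduces a potential function, and several of its ingredients are borrowed. The barrier is a variant of Vaidya's volumetric barrier [11]; see also [12]. Steps measured in an $\ell_1$ norm come from [13], and steps along cuts from [14]. Discarding edges of large slack goes back to Tardos [15]. We use congestion approximators as Sherman does [16], and expanders for sampling and change detection as in [17]. The main new points are a step that makes progress however far apart the scales of the weights are (Lemmas 3 and 7), and a way to take such steps without reading all the edges (Lemma 5).

Section 2 defines the potential and the steps that reduce it. Section 3 shows how to find these steps cheaply, and Section 4 assembles the algorithm.

## 2 Definitions and preliminary results

Let the two sides be $U$ and $V$, with $|U|=|V|=n$, and let $n$ exceed a sufficiently large constant. Giving weight zero to missing and negative edges, we may assume that the graph is complete and look for a perfect matching of minimum cost, where $c_e=-w_e$. Fix one such matching $M^*$. It is used only in the analysis.

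For a vector $a$ on the edges, $a(F)$ denotes its sum over $F$. For a vector $\pi$ on the nodes and $e=(u,v)\in U\times V$, put $\nabla\pi_e=\pi_u-\pi_v=\beta_e^T\pi$, where $\beta_e=1_u-1_v$. On every perfect matching, $\nabla\pi$ sums to
$$b(\pi)=\sum_{u\in U}\pi_u-\sum_{v\in V}\pi_v.$$
By linear programming duality there is a vector $p^*$ such that $c-\nabla p^*\ge0$, with equality on $M^*$.

We use the parameters
$$k=\lceil\log_2(2n^2)\rceil,\quad \Lambda=8n^2,\quad \varepsilon=10^{-3},\quad \kappa=\frac{\varepsilon}{10k},\quad \nu=\frac{\kappa}{k^2}.$$

A *state* consists of a set $E$ of *live* edges, a number $\eta\ge0$ and a node vector $p$. It determines the *slacks* $r=1+\eta c+\nabla p$. Initially all edges are live, $\eta=0$ and $p=0$. Sums and inequalities over edges refer to live edges, and $\partial S$ is the set of live edges with exactly one end in $S$.

Give edge $e$ the conductance $\gamma_e=(\Lambda/r_e)^k$, and let $L=\sum_e\gamma_e\beta_e\beta_e^T$. The *barrier* and the *potential* are
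$$\psi(r)=\frac1k\ln\det(I+L)+\frac1n\sum_e\Big(\ln\frac{\Lambda}{r_e}+\frac1{r_e}\Big),\qquad \Psi=r(M^*)+\psi(r).$$
For slacks in $(0,\Lambda]$, the barrier is nonnegative, and it does not increase when a slack grows or an edge is removed. The initial potential $\Psi_0$ is $O(n\log n)$, so $\Psi_0\le n^2$. Every state will have three properties:

- **Property 1.** All edges of $M^*$ are live.
- **Property 2.** Every live edge has $0<r_e\le2n^2$.
- **Property 3.** $\Psi\le\Psi_0$.

Define
$$\tau_e=\gamma_e\beta_e^T(I+L)^{-1}\beta_e,\qquad \mu_e=\tau_e+\frac1n+\frac1{nr_e},\qquad x_e=\frac{\mu_e}{r_e}=-\frac{\partial\psi}{\partial r_e}.$$
We call $\mu_e$ the *mass* of $e$. Since $\tau(E)\le2n$, the properties imply $\mu(E)=O(n\log n)$, $r_e\ge n^{-3}$ and $x(E)\le n^5$. We measure edge vectors by
$$\|a\|=\sum_ex_e|a_e|,\qquad N(a)=\sum_ex_e\min(|a_e|,\kappa r_e).$$
The truncated measure $N$ is subadditive and is monotone in each $|a_e|$.

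**Lemma 1:** In a state with Properties 1–3, the following hold.

(a) If $e\in\partial S$, then $x(\partial S)\ge1/(4r_e)$. Moreover, $|\nabla\pi_e|\le4r_e\|\nabla\pi\|$ for all $\pi$ and all live $e$.

(b) If $N(\nabla\pi)\le\kappa/8$, then $|\nabla\pi|\le\kappa r$.

(c) If $0<\xi\le1$ and $|a|\le\xi r/(10k)$, then $\psi(r+a)\le\psi(r)-\langle x,a\rangle+\xi\|a\|$.

**Proof:** (a) Let $\rho$ be the least slack in $\partial S$, and let $\gamma_0=(\Lambda/\rho)^k\ge4^k$. Let $F$ consist of the edges of $\partial S$ with slack at most $2\rho$. The other edges of $\partial S$ have total conductance at most $n^22^{-k}\gamma_0\le\gamma_0/2$. Also $|S|\le\gamma_0/2$. Hence $1_S^T(I+L)1_S\le2\gamma(F)$.

For $f\in F$ we have $(\beta_f^T1_S)^2=1$, so the Cauchy–Schwarz inequality gives $\tau_f\ge\gamma_f/(2\gamma(F))$. Thus $\tau(F)\ge1/2$ and $x(\partial S)\ge1/(4\rho)$. The second claim follows from $\|\nabla\pi\|=\int x(\partial\{\pi>t\})\,dt$.

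(b) The edges with $|\nabla\pi_e|>\kappa r_e$ have mass at most $1/8$. By (a), they contribute at most half of $\|\nabla\pi\|$. So $\|\nabla\pi\|\le2N(\nabla\pi)\le\kappa/4$, and (a) gives the claim.

(c) On the segment from $r$ to $r+a$, each slack stays within a factor $e^{\xi/(9k)}$ of its initial value. The conductances stay within a factor $e^{\xi/9}$, and so does $I+L$ in the semidefinite order. Each $x_e$ therefore stays within a factor $e^{\xi/3}\le1+\xi$. Integrating the gradient of $\psi$ proves the claim. □

A *step* is a vector $a=\delta c+\nabla\pi$ with $\delta\ge0$ and $a\ge-\kappa r$. To take it, we add $\delta$ to $\eta$ and $\pi$ to $p$. We then discard every edge with slack above $2n^2$, and we may discard any edge with slack above $n^2$. There is no upper bound on the entries of a step. With $\bar a=\min(a,\kappa r)$, its *gain* is
$$\Gamma(a)=\psi(r)-\psi(r+\bar a)-a(M^*).$$

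The *imbalance* $D(\pi)=b(\pi)-\langle x,\nabla\pi\rangle$ measures how far $x$ is from a fractional perfect matching. By Property 1, it depends only on the values of $\nabla\pi$ on $E$. A state is *balanced* if $|D(\pi)|\le\varepsilon\|\nabla\pi\|$ for all $\pi$.

**Lemma 2:** (a) A step with $\Gamma(a)\ge0$ preserves Properties 1–3 and lowers $\Psi$ by at least $\Gamma(a)$.

(b) Suppose $|D(1_S)|\ge\xi\,x(\partial S)>0$, where $\xi\le\varepsilon$. Let $t$ have the sign opposite to $D(1_S)$, with $\frac{\xi}{160k}\le|t|\,x(\partial S)\le\frac{\xi}{80k}$. Then $t\nabla1_S$ is a step with gain at least $\xi^2/(320k)$.

**Proof:** (a) We have $(r+a)(M^*)+\psi(r+\bar a)=\Psi-\Gamma(a)\le n^2$. The new slacks are positive and $\psi(r+\bar a)\ge0$. So no edge of $M^*$ has new slack above $n^2$, and none is discarded. By monotonicity, the new barrier is at most $\psi(r+\bar a)$.

(b) By Lemma 1(a), $|t|\le\xi r_e/(20k)$ for $e\in\partial S$. Lemma 1(c), applied with $\xi/2$, bounds the gain from below by $|t|\,|D(1_S)|-\frac\xi2|t|\,x(\partial S)\ge\xi^2/(320k)$. □

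We call the step in part (b) a *cut step*. In a balanced state we move in the direction of the costs instead. Call an edge vector $a$ *irreducible* if $N(a+\nabla\pi)\ge\nu/3$ for every $\pi$.

**Lemma 3:** Let the state be balanced, and let $a$ be a step with $N(a)\le6\nu$. Then $a(M^*)\le2N(a)$. If $a$ is irreducible, or if $a_e\le-\kappa r_e/4$ for some live $e$, then $\Gamma(a)\ge\nu/10$.

**Proof:** Write $a=s+\nabla\pi$ with $s=\delta(c-\nabla p^*)\ge0$. Then $a(M^*)=b(\pi)$. Put
$$X=\{e:a_e>\kappa r_e\},\qquad A=\kappa\mu(X),\qquad B=\sum_{e\notin X}x_es_e.$$
Since $\mu(X)\le6/k^2$, Lemma 1(a) gives
$$\sum_{e\in X}x_e|\nabla\pi_e|\le4\mu(X)\|\nabla\pi\|\le\varepsilon\|\nabla\pi\|. \tag{1}$$
Outside $X$ we have $|a_e|\le\kappa r_e$ and $|\nabla\pi_e|\le|a_e|+s_e$. Together with (1), this yields
$$\|\nabla\pi\|\le2(N(a)+B). \tag{2}$$
By balance and (1),
$$a(M^*)\le\langle x,\nabla\pi\rangle+\varepsilon\|\nabla\pi\|\le\sum_{e\notin X}x_e(a_e-s_e)+2\varepsilon\|\nabla\pi\|.$$
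The last sum equals $\langle x,\bar a\rangle-A-B$. Substituting (2), we get
$$\langle x,\bar a\rangle-a(M^*)\ge\tfrac12(A+B)-4\varepsilon N(a).$$
As $\|\bar a\|=N(a)$, the first claim follows. Lemma 1(c) also gives
$$\Gamma(a)\ge\tfrac12(A+B)-5\varepsilon N(a)\ge\tfrac12(A+B)-30\varepsilon\nu.$$

It remains to show $A+B\ge\nu/3$. If $a$ is irreducible, then $A+B\ge N(s)\ge\nu/3$. If $a_e\le-\kappa r_e/4$, then $\nabla\pi_e\le-\kappa r_e/4$ as well. Lemma 1(a) then gives $\|\nabla\pi\|\ge\kappa/16$, and (2) gives $B\ge\kappa/32-6\nu\ge\nu$. □

## 3 Providing a tracker, samples and a search for steps

There will be $\tilde O(n)$ steps, so each may use only $\tilde O(n)$ work on average. We store $\eta$ and $p$ explicitly, which lets us *read* any one slack in constant time. Every randomized claim below holds with high probability, meaning with failure probability $n^{-C}$ for a constant $C$ of our choice.

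The *volume* of a node set is the sum of its degrees. A graph is a *$\phi$-expander* if every node set of at most half the total volume has at least $\phi$ times its volume in outgoing edges. We write $|H|$ for the number of edges of $H$, and we use five known results.

- **T1** [5, Lemmas 1.6 and 4.1]. For some $\phi=1/\log^{O(1)}n$, the edges of a graph can be kept partitioned into $\phi$-expanders, with each node in $\tilde O(1)$ parts. A batch of insertions or deletions takes $\tilde O(1)$ depth and $\tilde O(1)$ amortized work per edge. Randomness enters only through fresh static decompositions, so updates may depend on earlier output.
- **T2** [18]. Delete $j\le\phi|H|/10$ edges from a $\phi$-expander $H$. Then some node set of volume at most $8j/\phi$ can be removed to leave a $\phi/6$-expander.
- **T3** [19,20]. Keep each edge independently with probability at least $\min(1,C'\tau_e\xi^{-2}\log n)$, for a large constant $C'$, and divide its conductance by that probability. The resulting $I+\tilde L$ approximates $I+L$ spectrally within $1\pm\xi$. For $1/\xi=\tilde O(1)$ and conductances in $[1,n^{O(\log n)}]$, near-linear work in the size of $I+\tilde L$ and depth $\tilde O(1)$ then let us approximate any $\tau_e$ within a factor $1\pm O(\xi)$ in $\tilde O(1)$ time.
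- **T4** [21]. In a connected weighted graph on at most $2n$ nodes, call an edge *$K$-heavy* if every cut containing it has weight at least $K$. For $j\ge1$, the cuts of weight at most $jK$ induce at most $(2n)^{2j}$ distinct sets of $K$-heavy edges.
- **T5** [22]. Given an undirected graph with polynomially bounded capacity ratios, near-linear work and depth $\tilde O(1)$ suffice to find a laminar family $\mathcal C$ with the following property. Any demand vector that sums to zero on each component, and overloads no cut of $\mathcal C$, can be routed with congestion $\tilde O(1)$.

Fix $\ell=O(\phi^{-2}\log n)$ large enough for two purposes. In a $\phi$-expander, $\ell$ steps of a lazy random walk reach each node with probability within a factor two of the stationary one. Also, every $\phi/6$-expander has diameter at most $\ell$.

**Lemma 4:** Given a $\phi$-expander $H$, we can find a node vector $g$ and a number $\theta\ge0$ with work $\tilde O(|H|)$ and depth $\tilde O(1)$ such that:

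(a) at least half the edges of $H$ have $|c+\nabla g|\le\theta$;

(b) for every $q$, at least $|H|/(100\ell)$ edges of $H$ have $|c+\nabla q|\ge\theta/(3\ell)$.

**Proof:** Draw a root from the stationary distribution and run $O(|H|\log n)$ independent lazy walks of length $\ell$ from it. With high probability, some walk ends at each node. Let $g_v$ be the signed cost of the first walk ending at $v$, counting $+c_e$ for a move from $U$ to $V$ and $-c_e$ for a move back. Let $\theta$ be the lower median of $|c+\nabla g|$ on $H$. This gives (a).

Let $\theta^*$ be the minimum of $\max_{e\in H\setminus X}|c_e+\nabla q_e|$ over all $q$ and all $X$ with $|X|\le|H|/(100\ell)$. Fix a minimizing pair $(q,X)$. If $v$ is drawn from the stationary distribution, the law of its walk is at most twice the law of a stationary walk. So this walk meets $X$ with probability at most $2/100$.

Call an edge bad if it lies in $X$ or the walk of one of its ends meets $X$. The expected fraction of bad edges is at most $1/20$. With probability at least $9/10$, fewer than half are bad.

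For any other edge, $c_e+\nabla g_e$ is the signed cost of a closed walk of length at most $2\ell+1$ that avoids $X$. Adding $\nabla q$ to $c$ does not change this cost. Hence $\theta\le3\ell\theta^*$ with probability at least $9/10$. We make $O(\log n)$ trials and keep the least $\theta$. Part (b) now follows from the minimality of $\theta^*$. □

The next lemma provides the *tracker*, which finds the edges that a proposed step would change noticeably.

**Lemma 5:** Suppose that in each of $\tilde O(n)$ rounds a vector $a=\delta c+\nabla\pi$ with $\delta\ge0$ and $N(a)\le\kappa$ is proposed, after which a step $ta$ with $0\le t\le1$ and nonnegative gain is taken. There is a data structure that:

- lists, before $t$ is chosen, a set containing all live edges with $|a_e|>\kappa r_e/4$;
- carries out the discards;
- keeps for each live edge a power $\tilde r_e$ of $1+1/k$ with $|\ln(\tilde r_e/r_e)|\le2/k$.

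Its depth per round is $\tilde O(1)$, and its total work is $\tilde O(n^2)$.

**Proof:** Put $\sigma=\kappa/(120\ell)$. We first describe a *block*, which watches a set of edges whose slacks $r^0$ were all read in one state $(\eta^0,p^0)$.

Group the edges by ranges $R<r^0_e\le2R$, with $R$ a power of two. Split each group into $\phi$-expanders $H$ by T1, and apply Lemma 4 to each $H$ to obtain $g$ and $\theta$. The edges of $H$ with $|c+\nabla g|\le\theta$ are *assigned* to $H$, and we split them once more into $\phi$-expanders $J$. Repeat the construction on the unassigned edges, which are at most half of the total. Building a block takes near-linear work and depth $\tilde O(1)$. Each node lies in $\tilde O(1)$ of the graphs $H$ and $J$, and these graphs are never modified.

Let $(\eta',p')$ be the proposed state, with slacks $r'=r+a$, and let $\Delta=\eta'-\eta^0$. On each $H$,
$$r'-r^0=\Delta(c+\nabla g)+\nabla d,\qquad d=p'-p^0-\Delta g. \tag{3}$$
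We apply two rules.

1. If $\Delta\theta>\sigma R$, list all edges assigned to $H$, and stop inspecting $H$ and its graphs $J$.
2. Otherwise, compute for each $J$ a degree-weighted median $d_J$ of $d$. List the edges of $J$ at every node $v$ with $|d_v-d_J|>\kappa R/60$.

Each node triggers rule 2 at most once per $J$, and a block lists each edge at most once. Apart from its output, an inspection takes $\tilde O(n)$ work. By (3), an unlisted edge satisfies $|r'_e-r^0_e|\le\kappa R/20$. By induction the same bound holds for $r_e$, and hence for $r_e+ta_e$. In particular, an unlisted edge has $|a_e|\le\kappa r_e/4$.

After the step we read the listed edges and insert them again, using the logarithmic method [23]. We keep blocks numbered $0,1,\dots,O(\log n)$. We find the least $j$ such that the inserted edges and the unlisted edges of blocks $0,\dots,j$ number at most $2^j$. We read all of these edges, rebuild block $j$ from them, and empty the lower blocks. At least half of them are new or come from lower blocks, so the amortized work is $\tilde O(1)$ per insertion.

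Whenever an edge is read in this way, we discard it if its slack exceeds $n^2$. Otherwise we round its slack to obtain $\tilde r_e$. This maintains Property 2 and the accuracy of $\tilde r$.

It remains to bound the total number of listed edges. Define the *movement* of a live edge in a round as $\min(1,|a_e|/r_e)$, plus one if it is discarded. Since $\mu_e\ge1/n$,
$$\sum_e\min(1,|a_e|/r_e)\le nN(a)/\kappa\le n.$$
So the total movement over all rounds is $\tilde O(n^2)$.

Call an edge of a block *active* once its movement since the block was built reaches $\sigma/(12\ell)$. This applies also to edges that the block has already listed. An inactive edge is still live, and in every proposal so far it had
$$|r'_e-r^0_e|\le2R\big(e^{\sigma/(12\ell)}-1\big)\le\frac{\sigma R}{3\ell}. \tag{4}$$

Suppose rule 1 applies to $H$. Lemma 4(b), with $q=(p'-p^0)/\Delta$, shows that at least $|H|/(100\ell)$ edges violate (4). These edges are active, and we charge the listing to them.

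For rule 2, let $j$ be the number of active edges of $J$ when the rule is last evaluated on $J$. If $j>\phi|J|/20$, we charge all of $J$ to them. Otherwise T2 gives a node set $Z$ of volume at most $8j/\phi$, such that any two nodes outside $Z$ are joined by at most $\ell$ inactive edges. By (3) and (4), such edges had $|\nabla d|\le2\sigma R$ whenever rule 2 was evaluated. So the values of $d$ outside $Z$ lay in an interval of length $2\ell\sigma R=\kappa R/60$. These nodes carry more than half the volume, so the interval contained $d_J$. Thus only nodes of $Z$ triggered the rule, and it listed at most $8j/\phi$ edges.

In each graph, an active edge is charged for $\tilde O(1)$ listed edges. At any time, an edge belongs to $O(\log^2n)$ graphs. The number of listed edges is therefore $\tilde O(1)$ times the total movement. □

We never compute all of $x$. The next lemma gives access to it through samples.

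**Lemma 6:** Let $1/\xi=\tilde O(1)$. Apart from $\tilde O(n^2)$ total maintenance work, done in depth $\tilde O(1)$ per round, each task below takes $\tilde O(n)$ work and depth $\tilde O(1)$. Here $z\in[-1,1]^E$ is any vector whose entries can be evaluated in $\tilde O(1)$ time each.

(a) Estimate $\sum_e\mu_ez_e$ within $\xi(1+\sum_e\mu_e|z_e|)$. One sample is accurate for polynomially many vectors $z$ fixed in advance.

(b) Find a laminar family $\mathcal C$ of sets with nonempty boundary such that every $\nabla\pi$ can be written on $E$ as
$$\nabla\pi=\sum_{S\in\mathcal C}y_S\nabla1_S,\qquad\sum_{S\in\mathcal C}|y_S|\,x(\partial S)\le\alpha\|\nabla\pi\|. \tag{5}$$
Here $1\le\alpha=\tilde O(1)$ is a fixed bound independent of $\xi$.

(c) Estimate $x(\partial S)$ and $\sum_ex_ez_e(\nabla1_S)_e$ within $\xi\,x(\partial S)$, for all $S\in\mathcal C$.

(d) Draw a spanning forest of the live graph that contains each edge $e$ with probability $O(k\mu_e)$.

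**Proof:** For each of the $O(\log^2n)$ values of $\tilde r$, maintain by T1 a decomposition of the edges with that value. Lemma 5 bounds the number of updates by $\tilde O(n^2)$. Within a part $H$, conductances differ by at most a constant factor. Cheeger's inequality and the monotonicity of effective resistance give, for $e=(u,v)\in H$,
$$\tau_e=O(\phi^{-2})\Big(\frac1{\deg_Hu}+\frac1{\deg_Hv}\Big).$$
Hence $\mu_e\le\max(m_{H,u},m_{H,v})$, where for a suitable constant $C''$
$$m_{H,v}=\frac{C''}{\phi^2\deg_Hv}+\frac{1+2/\tilde r}{n},\qquad\sum_{H,v}m_{H,v}\deg_Hv=\tilde O(n).$$

Given $\lambda=\tilde O(1)$, let each node $v$ of each part select each of its edges with probability $\min(1,\lambda m_{H,v})$. Generating the geometric gaps between selections takes $\tilde O(n)$ work. Edges are then selected independently, with known probabilities of at least $\min(1,\lambda\mu_e)$.

By T3, one such sample lets us approximate any $\mu_e$ and $x_e$ to any inverse polylogarithmic relative error. By oversampling and thinning, we can then draw fresh samples whose probabilities lie between $\min(1,\lambda\mu_e)$ and $2\lambda\mu_e$. We weight each sampled edge by the inverse of its probability.

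In (a), each random term is at most $1/\lambda$ in absolute value. In (c), each is at most $1/(\lambda r_e)\le4x(\partial S)/\lambda$, by Lemma 1(a). Bernstein's inequality gives both accuracy claims for a large enough $\lambda=\tilde O(1)$. Since $\mathcal C$ is laminar, all sums in (c) can be evaluated with subtree sums and lowest common ancestors.

For (b), we first show that a sample preserves every cut of $x$ within a factor two. Work in one component, and consider the edges with slack in $(R/2,R]$. By Lemma 1(a), they are $K$-heavy for $K=1/(4R)$, and their random terms are at most $8K/\lambda$. In a cut of weight between $jK$ and $(j+1)K$, where $j\ge1$, their sampling error exceeds $jK/k^2$ with probability $\exp(-\Omega(j\lambda/k^4))$. For $\lambda=k^6$, T4 allows a union bound over all cuts. Adding the errors of the $O(k)$ slack ranges proves the claim.

Now apply T5 to the sample. Its guarantee compares two norms on demand vectors: the optimal congestion, and the largest relative load on a cut of $\mathcal C$. The dual norms are the capacity-weighted sum of $|\nabla\pi_e|$ and the least weighted $\ell_1$ norm of coefficients $y_S$ representing $\nabla\pi$. This gives (5) for the sampled capacities. Both sides of (5) are sums or integrals of cut weights, so passing back to $x$ loses a factor of at most four.

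For (d), take $\lambda=O(k)$ such that $I+\tilde L\succeq\frac12(I+L)$. If $\partial S\ne\emptyset$, then $1_S^TL1_S\ge4^k>2|S|$, so the sample contains an edge of $\partial S$. Any spanning forest of the sample therefore spans the live graph. □

We can now give the search for a step in the direction of the costs. A random forest finds the right scale up to a polynomial factor, and repeated doubling finds it precisely enough for Lemma 3.

**Lemma 7:** With $\tilde O(n)$ work and depth $\tilde O(1)$ we can find one of the following:

(i) an irreducible vector $a=\delta c+\nabla\pi$ with $\delta>0$ and $N(a)\le6\nu$;

(ii) a *ray* $h=c+\nabla q$ such that $N(\delta h)\le2\nu$ for all $\delta\ge0$.

**Proof:** Draw a forest by Lemma 6(d). Using sums along its paths, compute $q$ such that $h=c+\nabla q$ vanishes on the forest. Next draw a sample as in Lemma 6(a), and sort its edges by $|h_e|$. Let $\theta$ be the largest value for which the estimated mass of $\{|h|\ge\theta\}$ is at least $1.5/k^2$. Such a value exists because $\mu(E)\ge1$. With sufficient accuracy,
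$$\mu\{|h|>\theta\}\le2/k^2,\qquad\mu\{|h|\ge\theta\}>1/k^2. \tag{6}$$
Make $O(\log n)$ independent trials and keep the least $\theta$. If $\theta=0$, then $h$ is a ray, and we return it.

Otherwise, let $\theta^*$ be the minimum of $\max_{e\notin X}|c_e+\nabla q'_e|$ over all $q'$ and all $X$ of mass at most $1/k^2$. Fix a minimizing $X$. Each forest avoids $X$ with probability $1-O(1/k)$. For such a forest and any $e\notin X$, the value $h_e$ is zero or is the signed cost of a cycle that avoids $X$. Thus $|h_e|\le2n\theta^*$. By (6), with high probability
$$\theta\le2n\theta^*. \tag{7}$$

Start with $a=h/(n^6\theta)$. By (6) and $x(E)\le n^5$, we have $N(a)\le2\nu+1/n\le3\nu$. We perform at most $\lceil10\log_2n\rceil$ iterations, each beginning with $N(a)\le3\nu$.

An iteration first doubles $a$, so that $N(a)\le6\nu$. Let $\hat a$ be $a$ with each entry clipped to $[-2\kappa r_e,2\kappa r_e]$, and consider the convex function $f(\pi)=\|\hat a-\nabla\pi\|$. We have $\|\hat a\|\le12\nu$. Comparing the terms edge by edge shows that
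$$|\nabla\pi|\le\kappa r\quad\Longrightarrow\quad N(a-\nabla\pi)\le f(\pi)\le3N(a-\nabla\pi). \tag{8}$$

We minimize $f$ approximately. A minimizer has $\|\nabla\pi\|\le24\nu$. By (5), it suffices to consider $\pi=\sum_{S\in\mathcal C}y_S1_S/x_S$ with $\sum_S|y_S|\le\rho=48\alpha\nu$, where $x_S$ estimates $x(\partial S)$ within a factor two. In these coordinates, $f$ has a subgradient with entries in $[-2,2]$. Lemma 6(c), with $z=\operatorname{sign}(\hat a-\nabla\pi)$, estimates all of them within $2\xi$.

Run $T$ multiplicative weights iterations [24] on this $\ell_1$ ball, with a fresh sample each time. The average iterate $\pi$ satisfies
$$f(\pi)\le\min f+O\big(\rho\sqrt{(\log n)/T}+\rho\xi\big).$$
Polylogarithmic $T$ and $1/\xi$ make the error at most $\nu/2$. On the ball, both $f$ and the ratios $|\hat a_e-\nabla\pi_e|/r_e$ are $\tilde O(1)$, by Lemma 1(a). So Lemma 6(a) estimates $f(\pi)$ within $\nu/2$. There are two cases.

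- The estimate exceeds $2\nu$. Then $\min f>\nu$, and we return $a$. To see that it is irreducible, suppose $N(a-\nabla\pi')<\nu/3$. Then $N(\nabla\pi')\le7\nu\le\kappa/8$. Lemma 1(b) and (8) give $f(\pi')<\nu$, a contradiction.
- The estimate is at most $2\nu$. Then $f(\pi)\le3\nu$ and $\|\nabla\pi\|\le15\nu\le\kappa/4$. Lemma 1(a) and (8) give $N(a-\nabla\pi)\le3\nu$. We replace $a$ by $a-\nabla\pi$ and continue.

If all iterations are completed, we return $a$. Its coefficient $\delta$ then satisfies $\delta\theta\ge n^4$. If some $\pi'$ had $N(a+\nabla\pi')\le\nu$, the edges with $|a+\nabla\pi'|>\kappa r$ would have mass at most $1/k^2$. That would give $\delta\theta^*\le2\kappa n^2$, contradicting (7). So $a$ is irreducible in this case too. □

## 4 Work-efficient parallel MWBM algorithm

The algorithm starts from the initial state, inserts all edges into the structures of Lemmas 5 and 6, and repeats the following round.

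First it computes $\mathcal C$ and estimates $D(1_S)$ and $x(\partial S)$ for all $S\in\mathcal C$, by Lemma 6(c) with $z=1$ and accuracy $\varepsilon/(100\alpha)$. Suppose some estimated ratio $|D(1_S)|/x(\partial S)$ is at least $\varepsilon/(2\alpha)$. Then the true ratio is at least $\xi=\varepsilon/(4\alpha)$, and the sign of $D(1_S)$ is known. The algorithm proposes the cut step of Lemma 2(b) to the tracker, takes it in full, and ends the round.

Otherwise every true ratio is at most $\varepsilon/\alpha$, so the state is balanced by (5). The algorithm then runs the search of Lemma 7.

If the search returns an irreducible vector $a$, the algorithm proposes it to the tracker and takes the step $ta$, where
$$t=\min\Big(1,\ \min_{e:\,a_e<0}\frac{\kappa\tilde r_e}{2|a_e|}\Big).$$
Only listed edges can make $t$ smaller than one, so only they are examined.

If the search returns a ray $h$, the algorithm proposes $\delta h$ for a sufficiently large $\delta$. It need not know this number. The two rules of the tracker only compare affine functions of $\delta$, so their outcome for all large $\delta$ is found by comparing coefficients. The resulting list contains every live edge with $h_e\ne0$. If some of these have $h_e<0$, the algorithm takes the step $th$ with
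$$t=\min_{e:\,h_e<0}\frac{\kappa\tilde r_e}{2|h_e|}.$$
If none does, it stops and outputs a perfect matching of the graph $\{e\in E:h_e=0\}$, found by the maximum cardinality algorithm of [5, Corollary 1.3].

**Theorem 8:** Given a bipartite graph with $n$ nodes per side and arbitrary real weights, the algorithm finds a maximum weight matching with high probability. On a PRAM with unit-cost real arithmetic and comparisons, it uses $\tilde O(n^2)$ work and $\tilde O(n)$ depth. Hence it runs in $\tilde O(n^2/P)$ time on $P$ processing elements for every $1\le P\le n$, and in $\tilde O(n)$ time on $n$ processing elements.

**Proof:** Assume for now that all randomized subroutines succeed.

A cut step has gain at least $\varepsilon^2/(5120\alpha^2k)$ by Lemma 2(b). Every other step is taken in a balanced state and has $N\le6\nu$. Its entries are at least $-\kappa\tilde r_e/2\ge-\kappa r_e$, so it is a valid step. Either it is irreducible, or some entry equals $-\kappa\tilde r_e/2\le-\kappa r_e/4$. By Lemma 3, its gain is at least $\nu/10$.

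By Lemma 2(a), Properties 1–3 hold throughout, and each step lowers $\Psi$ by $1/\log^{O(1)}n$. Since $0\le\Psi\le\Psi_0=O(n\log n)$, the algorithm stops after $\tilde O(n)$ rounds.

When it stops, the state is balanced and the ray satisfies $h\ge0$ on $E$. So $\delta h$ is a step for every $\delta\ge0$, and Lemma 3 gives $\delta h(M^*)\le4\nu$ for every $\delta$. As $M^*\subseteq E$, it follows that $h$ vanishes on $M^*$. The final graph therefore has a perfect matching. Any such matching $M$ satisfies $h(M)=0=h(M^*)$. Since $h=c+\nabla q$, this means $c(M)=c(M^*)$, and the output is optimal.

Every proposal satisfies $N\le\kappa$: a cut step has $N\le\xi/(80k)$, and the other proposals have $N\le6\nu$. Lemma 5 therefore applies, and the data structures use $\tilde O(n^2)$ work in total. By Lemmas 6 and 7, the rest of a round uses $\tilde O(n)$ work, and the whole round has depth $\tilde O(1)$. The final cardinality matching takes $\tilde O(n^2)$ work and depth $\tilde O(\sqrt n)$.

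There are polynomially many randomized calls, so a union bound shows that all succeed with high probability. We abort any run that exceeds the stated budgets. Brent's scheduling principle gives time $\tilde O(n+n^2/P)$ on $P$ processing elements, which is $\tilde O(n^2/P)$ for $P\le n$. □
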